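\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Implicit Hessian-driven damping gives exponential convergence\\ for every strongly quasiconvex function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $\ddot x+\alpha\dot x+\nabla f(x+\beta\dot x)=0$ for a continuously differentiable, $\gamma$-strongly quasiconvex function $f$ on $\R^n$. Gao, Sun and He proved exponential convergence under an additional quasar-convexity assumption and upper bounds on $\alpha$ and $\beta$. We prove it for all $\alpha,\beta>0$ with no additional assumption, at a rate independent of $f$. The rate can also be taken independent of $n$ if and only if $\alpha\beta+\gamma\beta^2>1$. When $\alpha\beta+\gamma\beta^2<1$, the worst-case exponent is $e^{-\Theta(n)}$. The Hessian-driven damping is indispensable: for $\beta=0$ we construct a function of two variables and a trajectory that converges only polynomially.
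\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{P}
\min_{x\in\R^n}f(x),
\end{equation}
where $f:\R^n\to\R$ is of class $C^1$, and with the speed at which damped second-order systems solve it.

The oldest such system is Polyak's heavy ball with friction \cite{Pol},
\begin{equation}\label{HB}
\ddot x(t)+\alpha\dot x(t)+\nabla f(x(t))=0,\qquad\alpha>0.
\end{equation}
Alvarez et al.\ \cite{AABR} damped its oscillations with a Hessian term:
\begin{equation}\label{EH}
\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\nabla f(x(t))=0.
\end{equation}
Alecsa et al.\ \cite{ALP} obtained a similar effect by evaluating the gradient at an extrapolated point. With constant coefficients $\alpha>0$ and $\beta\ge0$, this implicit Hessian-driven damping reads
\begin{equation}\label{S}
\ddot x(t)+\alpha\dot x(t)+\nabla f\big(x(t)+\beta\dot x(t)\big)=0.
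\end{equation}

Outside convexity, exponential rates for systems of this type are known under sector conditions \cite{Gan}, strong quasar-convexity \cite{HADR}, and the Polyak--{\L}ojasiewicz inequality \cite{AMT,Her}. For a $\gamma$-strongly quasiconvex function with minimizer $x^*$, Lara et al.\ \cite{LMV} treated \eqref{HB}, Hadjisavvas et al.\ \cite{HLMV} treated \eqref{EH}, and Gao et al.\ \cite{GSH} treated \eqref{S}. All three assume in addition that, for some $\kappa>0$, the quasar-convexity inequality
\begin{equation}\label{Q}
\ip{\nabla f(y)}{y-x^*}\ge\kappa\big(f(y)-f(x^*)\big)
\end{equation}
holds on $\R^n$ or along the trajectories. In particular, \cite[Theorem 3.1]{GSH} states that if \eqref{Q} holds on $\R^n$ and
\begin{equation}\label{range}
\alpha\le\frac{\kappa+4}{4}\sqrt{\frac\gamma\kappa},\qquad
\gamma\beta^2+\frac{(\kappa+2)^2}{2(\kappa+4)}\,\alpha\beta\le\kappa+4,
\end{equation}
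then $f(x+\beta\dot x)-f(x^*)$, $\|x-x^*\|^2$ and $\|\dot x\|^2$ are $\OO(e^{-\rho_0t})$, where $\rho_0=\alpha\kappa/(\kappa+4)$. This exponent vanishes with $\kappa$, and strong quasiconvexity does not imply \eqref{Q} for any $\kappa>0$.

We determine when \eqref{Q} and \eqref{range} can be dropped. Our results are the following.
\begin{enumerate}
\item[(i)] For all $\alpha,\beta>0$, every solution of \eqref{S} converges exponentially, for every $\gamma$-strongly quasiconvex $f\in C^1(\R^n)$. The exponent is at least $K^{-n}$, where $K=K(\alpha,\beta,\gamma)$. It is at least $K^{-1}$ if $\alpha\beta+\gamma\beta^2>1$ (Theorem \ref{main}).
\item[(ii)] This threshold is exact. If $\alpha\beta+\gamma\beta^2\le1$, the worst-case exponent tends to zero with the dimension. If the inequality is strict, it is $e^{-\Theta(n)}$ (Theorem \ref{lower}).
\item[(iii)] Statement (i) fails for $\beta=0$. For all $\alpha,\gamma>0$ and $\nu>3$, there is a planar example with $\|x(t)-x^*\|=t^{-\nu}$ (Theorem \ref{poly}). Hence \eqref{Q} cannot be deleted from \cite[Theorem 23]{LMV}.
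\item[(iv)] When \eqref{Q} does hold, we give an explicit exponent for all $\alpha>0$ and $\beta\ge0$. It is at least $\frac54\rho_0$ throughout the range \eqref{range} (Proposition \ref{quasar}).
\end{enumerate}

Section 2 collects the tools. Section 3 proves the convergence results, and Section 4 constructs the slow trajectories. Section 5 lists the questions left open.

\section{Preliminaries}

Fix $\gamma>0$. A function $f:\R^n\to\R$ is $\gamma$-strongly quasiconvex if
\[
f(\lambda y+(1-\lambda)p)\le\max\{f(y),f(p)\}-\lambda(1-\lambda)\frac\gamma2\|y-p\|^2
\]
for all $y,p\in\R^n$ and $\lambda\in[0,1]$. We write $\F_n$ for the set of such functions of class $C^1$. Each $f\in\F_n$ has a unique minimizer $x^*$ \cite[Corollary 3]{Lara}.

\begin{lemma}[\cite{VNC}; see {\cite[Theorem 3]{LMV}}]\label{char}
A function $f\in C^1(\R^n)$ belongs to $\F_n$ if and only if, for all $y,p\in\R^n$,
\begin{equation}\label{sq}
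f(p)\le f(y)\ \Longrightarrow\ \ip{\nabla f(y)}{y-p}\ge\frac\gamma2\|y-p\|^2.
\end{equation}
\end{lemma}

Taking $p=x^*$ gives $\|\nabla f(y)\|\ge\frac\gamma2\|y-x^*\|$. Integration along rays gives $f(y)-f(x^*)\ge\frac\gamma4\|y-x^*\|^2$.

\begin{example}
Let $f$ be the even function on $\R$ with $f(0)=0$ and $f'(y)=\gamma y+\sqrt y\,\sin^2(1/y)$ for $y>0$. It satisfies \eqref{sq}, and $f(y)\sim|y|^{3/2}/3$ as $y\to0$. At the points $y=1/(k\pi)$ we have $f'(y)=\gamma y$. So both \eqref{Q} and the Polyak--{\L}ojasiewicz inequality fail in every neighborhood of the minimizer.
\end{example}

The remaining lemmas are used only in Section 4.

\begin{lemma}[{\cite[Section VI.4.4]{HUL}, \cite[Theorem 24.5]{Roc}}]\label{cvx}
\textup{(i)} Let $\varphi=\max_t\psi_t$, where $t$ ranges over a compact metric space, each $\psi_t$ is convex and differentiable, and $\psi_t(y)$ and $\nabla\psi_t(y)$ are continuous in $(t,y)$. Then $\partial\varphi(y)$ is the convex hull of $\{\nabla\psi_t(y):\psi_t(y)=\varphi(y)\}$.

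\textup{(ii)} If differentiable convex functions $\varphi_j$ converge pointwise on $\R^n$ to a finite function $\varphi$, and $y_j\to y$, then $\operatorname{dist}(\nabla\varphi_j(y_j),\partial\varphi(y))\to0$.
\end{lemma}

\begin{lemma}[support functions and Blaschke's rolling theorem; see \cite{Sch}]\label{supp}
Let $h$ be smooth and $2\pi$-periodic, with $0<h+h''\le R$. Then $h$ is the support function of a smooth strictly convex body $S\subset\R^2=\mathbb C$. The boundary point with outer normal $e^{i\phi}$ is $Y=(h(\phi)+ih'(\phi))e^{i\phi}$, and
\[
\ip{e^{i\phi}}{Y-p}\ge\frac{1}{2R}\|Y-p\|^2\qquad\text{for all }p\in S.
\]
\end{lemma}

The last lemma is a form of the random Fourier feature approximation of Rahimi and Recht \cite{RR}.

\begin{lemma}\label{freq}
Let $\Omega\ge1$ and $G(t)=e^{-\Omega^2t^2/2}$. There is $C_\Omega$ with the following property. For every $T\ge1$ there are $k\le C_\Omega\log(2T)$ real numbers $\omega_1,\dots,\omega_k$ such that $\Gamma(t)=\frac1k\sum_j\cos\omega_jt$ satisfies
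\[
|\Gamma^{(l)}(t)-G^{(l)}(t)|\le1/\Omega\qquad(0\le t\le T,\ l=0,1,2).
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a centered Gaussian variable of variance $\Omega^2$, so that $G(t)=\mathbb E\cos\xi t$. Put $\omega=\xi\mathbf 1_{\{|\xi|\le W\}}$ and $G_W(t)=\mathbb E\cos\omega t$. Fix $W\ge1$, depending only on $\Omega$, such that $|G_W^{(l)}-G^{(l)}|\le1/(3\Omega)$ on $\R$ for $l\le2$.

Let the $\omega_j$ be independent copies of $\omega$. For $l\le2$, the function $\Gamma^{(l)}-G_W^{(l)}$ is $2W^3$-Lipschitz. By Hoeffding's inequality, its modulus at a given point exceeds $1/(3\Omega)$ with probability at most $2\exp(-k/(18\Omega^2W^4))$. A union bound over a grid of mesh $1/(6\Omega W^3)$ in $[0,T]$ finishes the proof.
\end{proof}

\section{The continuous-time dynamics}

A solution of \eqref{S} is a $C^2$ curve on a half-line, which we shift to $[0,+\infty)$. Uniqueness of solutions is not needed. In the proofs we take $x^*=0$ and $f(x^*)=0$. The letter $C$ denotes positive constants that depend only on $(\alpha,\beta,\gamma)$.

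Put $z=x+\beta\dot x$ and $g=\nabla f(z)$. For $\beta>0$, set
\[
b=\frac1\beta,\qquad c=\frac1\beta-\alpha,\qquad m=\frac{\beta\gamma}2 .
\]
Then \eqref{S} is equivalent to a first-order system of the kind introduced in \cite{AABR}:
\begin{equation}\label{FO}
\dot x=b(z-x),\qquad\dot z=c(z-x)-\beta g.
\end{equation}
We look for estimates of the form
\begin{equation}\label{est}
\|x(t)-x^*\|+\|\dot x(t)\|\le Ce^{-rt}\big(\|x(0)-x^*\|+\|\dot x(0)\|\big),\qquad t\ge0.
\end{equation}

For large damping it is enough to use \eqref{sq} with $p=x^*$. The resulting estimate is an instance of the circle criterion, and we claim no novelty for it. See Gannot \cite{Gan} for such criteria applied to Hessian-damped systems, and \cite[Theorem 16]{LMV} for the gradient flow, which is the case $c=0$.

\begin{proposition}\label{sector}
Let $\alpha,\beta>0$ and $\alpha\beta+\gamma\beta^2/2>1$, that is, $m>c$. If $c>0$, let $r_*=\min\{b,m-c\}$. If $c\le0$, let $r_*$ be the smaller root of $r^2-(\alpha+m)r+\gamma/2$. Then \eqref{est} holds with $r=r_*$ for every $f\in\F_n$ and every solution, with an extra factor $1+t$ when $c=0$ and $m=b$.
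\end{proposition}

\begin{proof}
Let $V=\|z\|^2+\beta|c|\,\|x\|^2$. We use \eqref{FO} and $\beta\ip gz\ge m\|z\|^2$. If $c>0$, then
\[
\tfrac12\dot V\le-(m-c)\|z\|^2-c\|x\|^2\le-r_*V.
\]
If $c<0$, then $\frac12\dot V\le-m\|z\|^2-|c|\,\|z-x\|^2\le-r_*V$, because
\[
\det\begin{pmatrix}m+|c|-r&-|c|\\-|c|&|c|(1-\beta r)\end{pmatrix}
=\beta|c|\Big(r^2-(\alpha+m)r+\frac\gamma2\Big).
\]
In both cases $\sqrt V$ is equivalent to $\|x\|+\|\dot x\|$. If $c=0$, then $r_*=\min\{b,m\}$ and $\|z(t)\|\le e^{-mt}\|z(0)\|$. It remains to integrate $\dot x=b(z-x)$.
\end{proof}

For the other parameters we apply \eqref{sq} at points $p$ on the future of the trajectory. Let $c>0$, and define
\[
V_p=\|z-p\|^2+\beta c\|x-p\|^2,\qquad N=\sqrt{V_0},\qquad u=z-x.
\]
By \eqref{FO}, $\frac12\dot V_p=c\|z-p\|^2-c\|x-p\|^2-\beta\ip g{z-p}$. At any time when $f(p)\le f(z)$, \eqref{sq} and \eqref{FO} therefore give
\begin{align}
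\tfrac12\dot V_p&\le(c-m)\|z-p\|^2-c\|x-p\|^2,\label{Vp}\\
\tfrac12\tfrac{d}{dt}\|z-p\|^2&\le c\|u\|\,\|z-p\|-m\|z-p\|^2.\label{zp}
\end{align}
The choice $p=0$ is always allowed, so
\begin{equation}\label{growth}
N(s)\le e^{c(s-t)}N(t)\qquad(s\ge t).
\end{equation}
Replacing $f$ by $\sigma^{-2}f(\sigma\,\cdot)$ and $x$ by $x/\sigma$ preserves $\F_n$ and \eqref{S}. We may thus normalize any one nonzero value of $N$ to be $1$.

The function $f(z(\cdot))$ need not be monotone, but it is monotone after a delay.

\begin{lemma}\label{delay}
Let $c>0$ and $\Lambda\ge1$. There is $\tau=\tau(\Lambda)>0$, depending only on $(\Lambda,\alpha,\beta,\gamma)$, with the following property. If $N\ge N(t)/\Lambda$ on $[t,t+\tau]$, then $f(z(s))\le f(z(t))$ for all $s\ge t+\tau$.
\end{lemma}

\begin{proof}
Let $\E=f(z)+\frac{bc}2\|u\|^2$, so that $f(z)\le\E\le f(z)+CN^2$. From $\dot u=-\alpha u-\beta g$ and $\|g\|\ge\frac\gamma2\|z\|$ we get
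\[
\dot\E=-\beta\|g\|^2-\alpha bc\|u\|^2\le-N^2/C.
\]
Hence, for $s\ge t+\tau$,
\[
f(z(s))\le\E(t+\tau)\le f(z(t))+CN(t)^2-\frac{\tau N(t)^2}{C\Lambda^2}.
\]
Take $\tau=C^2\Lambda^2$.
\end{proof}

\begin{lemma}\label{stable}
Let $c>0$. There is $M=M(\alpha,\beta,\gamma)\ge1$ such that $N(s)\le MN(t)$ whenever $s\ge t$.
\end{lemma}

\begin{proof}
Suppose $N(s)>N(t)$. Then $N(t)>0$ by \eqref{growth}, and we normalize $N(t)=1$. After moving $t$ to the last time before $s$ at which $N=1$, we have $N\ge1$ on $[t,s]$.

Let $\tau=\tau(e^c)$ and $\sigma\in[t,s]$. If $\sigma\le t+1+\tau$, then $\|z(\sigma)\|\le C$ by \eqref{growth}. Otherwise, \eqref{growth} and Lemma \ref{delay} show that \eqref{Vp} holds with $p=z(\sigma)$ throughout $[t,t+1]$. Integrate it over this interval, on which $N\le e^c$. The terms in $\|p\|^2$ cancel on the left and add up to $-m\|p\|^2$ on the right. Thus $m\|p\|^2\le C(1+\|p\|)$.

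It follows that $\|z\|\le C$ on $[t,s]$. By the first equation of \eqref{FO}, $x(s)$ is a weighted average of $x(t)$ and these values of $z$. So $N(s)\le C$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\alpha,\beta,\gamma>0$. There are $C,K>1$, depending only on $(\alpha,\beta,\gamma)$, such that the following holds for every $n$, every $f\in\F_n$ and every solution of \eqref{S}.
\begin{enumerate}
\item[\textup{(i)}] Estimate \eqref{est} holds with $r=K^{-n}$.
\item[\textup{(ii)}] If $\alpha\beta+\gamma\beta^2>1$, it holds with $r=K^{-1}$.
\end{enumerate}
In either case $f(x(t)+\beta\dot x(t))-f(x^*)$ and $f(x(t))-f(x^*)$ are $o(e^{-rt})$. They are $\OO(e^{-2rt})$ if $\nabla f$ is Lipschitz near $x^*$.
\end{theorem}

\begin{proof}
The statements on function values follow from \eqref{est} and $\nabla f(x^*)=0$. Proposition \ref{sector} covers $c\le0$, so let $c>0$.

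We will find $T$ such that $N(T)\le N(0)/2$ for every $f\in\F_n$ and every solution, with $T\le C^n$ in (i) and $T\le C$ in (ii). Iterating and using Lemma \ref{stable} then gives $N(t)\le2M\,2^{-t/T}N(0)$, which proves the theorem.

\emph{Step 1: the setting.} Let $\tau=\tau(2M^2)$. For $\ell\ge1$ and an integer $k\ge1$, both to be chosen, put
\[
t_j=j(\ell+\tau),\qquad I_j=[t_j,t_j+\ell],\qquad P_j=\{0\}\cup z\big([t_{j+1},+\infty)\big),\qquad T=t_k.
\]
Suppose, for a contradiction, that $N(0)=1$ and $N(T)>1/2$. By Lemma \ref{stable},
\begin{equation}\label{band}
N\le M\ \text{ on }[0,+\infty),\qquad N>\frac1{2M}\ \text{ on }[0,T].
\end{equation}
By Lemma \ref{delay}, inequalities \eqref{Vp} and \eqref{zp} hold on $I_j$ for all $p\in P_j$ and $0\le j<k$.

\emph{Step 2: proof of} (i). Let $\delta>0$ and $j<k$. Suppose that every point of $z(I_j)$ is at distance less than $\delta$ from $P_j$. Shift time so that $I_j=[0,\ell]$. Given $0\le s\le t\le\ell$, apply \eqref{zp} with a point $p\in P_j$ within $\delta$ of $z(s)$. This gives
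\begin{equation}\label{coarse}
\|z(t)-z(s)\|\le2\delta+c\int_s^t\|u(\sigma)\|\,d\sigma.
\end{equation}
Solving the first equation of \eqref{FO} yields
\[
u(t)=e^{-bt}\big(u(0)+z(t)-z(0)\big)+\int_0^tbe^{-b(t-s)}\big(z(t)-z(s)\big)\,ds.
\]
Insert \eqref{coarse} and exchange the order of integration:
\[
\|u(t)\|\le U(t):=e^{-bt}\|u(0)\|+2\delta+c\int_0^te^{-b(t-s)}\|u(s)\|\,ds.
\]
Since $b-c=\alpha$, we have $\dot U=-b(U-2\delta)+c\|u\|\le-\alpha U+2b\delta$. Hence $\|u(t)\|\le C(e^{-\alpha t}+\delta)$ on $[0,\ell]$. Inequality \eqref{zp} with $p=0$ gives
\[
\|z(\ell)\|\le Me^{-m\ell}+c\int_0^\ell e^{-m(\ell-s)}\|u(s)\|\,ds.
\]
As $N\le C(\|z\|+\|u\|)$, we conclude that
\[
N(\ell)\le C\big((1+\ell)e^{-\min\{\alpha,m\}\ell}+\delta\big).
\]
Fix $\ell$ and $\delta$, depending only on $(\alpha,\beta,\gamma)$, so that the right side is less than $1/(2M)$. The last inequality is then incompatible with \eqref{band}.

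Consequently, for each $j<k$ there is $p_j\in z(I_j)$ with $\operatorname{dist}(p_j,P_j)\ge\delta$. Since $p_i\in P_j$ for $i>j$, these $k$ points are $\delta$-separated. They lie in the ball of radius $M$, so comparing volumes gives $k\le(1+2M/\delta)^n$. The first integer $k$ above this bound yields the contradiction, with $T\le C^n$.

\emph{Step 3: proof of} (ii). The hypothesis says that $c<2m$, so $\theta:=\max\{\frac12,\frac cm-1\}<1$. We choose $\ell$ and $k$ anew. Let $\bar x_j$ and $\bar z_j$ be the means of $x$ and $z$ over $I_j$, and let $v_j$ be the mean of $\|z-\bar z_j\|^2$ over $I_j$.

Average \eqref{Vp} over $I_j$, and use \eqref{band} and Jensen's inequality. For $p\in P_j$ and $j<k$ we obtain
\[
-\frac C\ell\le(c-m)\big(v_j+\|\bar z_j-p\|^2\big)-c\|\bar x_j-p\|^2.
\]
Moreover, $\|\bar z_j-\bar x_j\|=\beta\|x(t_j+\ell)-x(t_j)\|/\ell\le C/\ell$. Therefore
\begin{equation}\label{var}
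\|\bar z_j-p\|^2\le\theta v_j+\frac C\ell\qquad(p\in P_j).
\end{equation}
Averaging \eqref{var} over $p=z(t)$, $t\in I_{j+1}$, gives $v_{j+1}\le\theta v_j+C/\ell$. Thus $v_j\le C(\theta^j+1/\ell)$. Applying \eqref{var} to $p=0$ and to $p=z(t)$, we find
\[
\|z(t)\|^2\le C(\theta^j+1/\ell)\qquad(t\ge t_{j+1}).
\]
Take $j=k-2$ and integrate the first equation of \eqref{FO} over $[t_{k-1},T]$. The result is
\[
N(T)^2\le C\big(\theta^{k-2}+1/\ell+e^{-2b\ell}\big).
\]
This contradicts $N(T)>1/2$ once $k$ and $\ell$ are large in terms of $(\alpha,\beta,\gamma)$ alone.
\end{proof}

\begin{remark}
(i) For $\beta>0$, Theorem \ref{main} removes both \eqref{Q} and \eqref{range} from \cite[Theorem 3.1]{GSH}. Even for functions that satisfy \eqref{Q}, its exponent does not deteriorate as $\kappa\to0$.

(ii) Comparing a curve with its own future points is the idea behind self-contracted curves \cite{MP,DLS}. Solutions of \eqref{S} need not be self-contracted, and Lemma \ref{delay} serves as a substitute.

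(iii) The case $p=x^*$ of \eqref{sq} cannot suffice by itself when $c>m$. The non-gradient field $g=(\gamma/2+i\omega)z$ on $\mathbb C$ satisfies it. Yet for this field \eqref{FO} has an eigenvalue whose real part tends to $c-m>0$ as $\omega\to\infty$.
\end{remark}

If \eqref{Q} holds, an explicit exponent is available for all parameters, including $\beta=0$. We use the energy of \cite[Theorem 5]{HLMV}, written in the variable $z$ and with a free parameter.

\begin{proposition}\label{quasar}
Let $f\in\F_n$ satisfy \eqref{Q} on $\R^n$, and let $\alpha>0$ and $\beta\ge0$. Suppose that $0<\rho<\alpha\kappa/(\kappa+1)$ and
\begin{equation}\label{rho}
\rho(\alpha-\rho)^2\le\gamma\Big(1-\frac{\beta\rho}2\Big)\Big(\alpha-\rho-\frac\rho\kappa\Big).
\end{equation}
Then $f(x+\beta\dot x)-f(x^*)$, $\|x-x^*\|^2$ and $\|\dot x\|^2$ are $\OO(e^{-\rho t})$ along every solution of \eqref{S}. All small $\rho>0$ are admissible. Under \eqref{range}, so is $\rho=\frac54\rho_0$.
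\end{proposition}

\begin{proof}
Note that \eqref{rho} forces $\beta\rho<2$. Put $\lambda=\alpha-\rho$, $y=\lambda z+(1-\alpha\beta)\dot x$ and $\E=f(z)+\frac12\|y\|^2$. Then
\[
\dot z=y-\lambda z-\beta g,\qquad\dot y=-\rho(y-\lambda z)-(1-\beta\rho)g.
\]
By \eqref{Q}, \eqref{sq} and Young's inequality,
\begin{align*}
\dot\E+\rho\E&=\rho f(z)-\lambda\ip gz-\beta\|g\|^2+\beta\rho\ip gy+\rho\lambda\ip zy-\frac\rho2\|y\|^2\\
&\le-\frac\gamma2\Big(\lambda-\frac\rho\kappa\Big)\|z\|^2+\rho\lambda\ip zy-\frac\rho2\Big(1-\frac{\beta\rho}2\Big)\|y\|^2.
\end{align*}
This quadratic form is nonpositive by \eqref{rho}. So $f(z)$, $\|z\|^2$ and $\|y\|^2$ are $\OO(e^{-\rho t})$. If $\beta=0$, then $x=z$ and $\dot x=y-\lambda z$. If $\beta>0$, the bounds on $x$ and $\dot x$ follow from $\dot x=b(z-x)$ and $\rho/2<b$.

Now assume \eqref{range}. Inequality \eqref{Q} gives $f(\sigma p)\le\sigma^\kappa f(p)$ for $\sigma\in(0,1]$, so quadratic growth forces $\kappa\le2$. For $s=\beta\rho_0$, \eqref{range} implies
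\[
16s^2+\tfrac12(\kappa+2)^2s\le(\kappa+2)^2-4,
\]
and hence $s<2/3$. Let $\rho=\frac54\rho_0$. Then
\[
(\alpha-\rho)^2\le\frac\gamma\kappa,\qquad1-\frac{\beta\rho}2\ge\frac7{12},\qquad
\alpha-\rho-\frac\rho\kappa=\frac{(11-\kappa)\alpha}{4(\kappa+4)}\ge\frac{9\alpha}{4(\kappa+4)}.
\]
Thus \eqref{rho} follows from $\frac54\le\frac7{12}\cdot\frac94$.
\end{proof}

\section{The sharpness of the convergence results}

For fixed $\alpha,\beta,\gamma$, define the worst-case exponent
\[
r_n=\sup\big\{r\ge0:\ \|x(t)-x^*\|=\OO(e^{-rt})\text{ for all }f\in\F_n\text{ and all solutions of \eqref{S}}\big\}.
\]
The implied constant may depend on $f$ and on the solution. We begin with elementary examples.

\begin{proposition}\label{exact}
Let $\alpha,\beta>0$. Then $r_n\le1/\beta$ for all $n$. If $\alpha\beta\ge1$ or $\alpha\beta+\gamma\beta^2/2\ge2$, then $\inf_nr_n=r_*$.
\end{proposition}

\begin{proof}
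Let $r(\mu)$ be the smaller root of $r^2-(\alpha+\beta\mu)r+\mu$, when it is real. For large $\mu$, the function $\frac\mu2\|y\|^2$ belongs to $\F_n$ and admits the solutions $e^{-r(\mu)t}x(0)$. Since $r(\mu)\to b$ as $\mu\to\infty$, we get $r_n\le b$. With Proposition \ref{sector}, this settles the case $c>0$, $m-c\ge b$.

Let $c\le0$ and $\mu>\gamma/2$. The polynomial takes the value $bc\le0$ at $r=b$, so $0<r(\mu)\le b$. Define $f(y)=\mu y^2/2$ for $y\ge0$ and $f(y)=Ly^2/2$ for $y<0$. Condition \eqref{sq} reduces to
\[
\mu\ge\tfrac\gamma2\big(1+\sqrt{\mu/L}\big),\qquad L\ge\tfrac\gamma2\big(1+\sqrt{L/\mu}\big),
\]
which holds for large $L$. The curve $x=e^{-r(\mu)t}$ has $z\ge0$, so it solves \eqref{S}. Finally, $r(\mu)\to r_*$ as $\mu\downarrow\gamma/2$.
\end{proof}

For small damping, we prescribe a slowly decaying spiral and build $f$ around it. Rotating trajectories have been used to obtain lower bounds for the discrete heavy-ball method on strongly convex functions. See the cycles of \cite{GTD}, the spirals of \cite{Hz}, and the multi-frequency waves that \cite{Hz} attributes to Pasechniuk-Vilensky. Those constructions rest on convex interpolation. We need a quasiconvex counterpart.

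\begin{lemma}\label{interp}
Let $r>0$, $\gamma'>\gamma$ and $A=-rI+J$, where $J$ is skew-symmetric on $\R^n$. Given $z_0,g_0\in\R^n$, define for $t\in(-\infty,+\infty]$
\[
z_t=e^{tA}z_0,\quad g_t=e^{tA}g_0,\quad
q_t(y)=\ip{g_t}{y-z_t}+\frac{\gamma'}2\|y-z_t\|^2,\quad\chi(t)=\frac{1-e^{-2rt}}{2r},
\]
where the values at $+\infty$ are limits. Assume that $D:=-\ip{g_0}{Az_0}>0$ and that, for some $0<D_1<\gamma'D/\gamma$,
\begin{equation}\label{ic}
q_0(z_t)<0\quad\text{and}\quad q_t(z_0)\le D_1\chi(t)\qquad\text{for all }t\in(0,+\infty].
\end{equation}
Then there is $f\in\F_n$ with Lipschitz gradient and minimizer $0$ such that $\nabla f(z_t)=g_t$ for all $t\in\R$.
\end{lemma}

\begin{proof}
We construct one sublevel set and transport it by $e^{tA}$.

\emph{Step 1: a convex function.} Fix $D_2\in(D_1,\gamma'D/\gamma)$. The ratio $q_0(z_t)/\chi(t)$ is continuous and negative on $(0,+\infty]$, and tends to $-D$ as $t\downarrow0$. So there is $\varepsilon\in(0,D_2)$ with
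\begin{equation}\label{eps}
q_0(z_t)\le-2\varepsilon\chi(t)\qquad(0<t\le+\infty).
\end{equation}
Put $\psi_t=q_t-d(t)\chi(t)$, where $d(t)=D_2$ for $t\ge0$ and $d(t)=\varepsilon$ for $t<0$. Since $q_t(y)=e^{-2rt}q_0(e^{-tA}y)$, we have
\begin{equation}\label{neg}
\psi_t(y)=e^{-2rt}\big(q_0(e^{-tA}y)+\varepsilon\chi(-t)\big)\qquad(t<0).
\end{equation}
By \eqref{eps} at $+\infty$, this tends to $-\infty$ locally uniformly in $y$ as $t\to-\infty$. Hence
\[
\varphi_0=\max_{t\in(-\infty,+\infty]}\psi_t
\]
is finite and $\gamma'$-strongly convex, and Lemma \ref{cvx}(i) applies locally. By \eqref{ic}--\eqref{neg}, $\psi_t(0)<0$ for all $t$, and $\psi_t(z_0)<0$ for $t\ne0$. Thus
\[
\varphi_0(0)<0,\qquad\varphi_0(z_0)=0,\qquad\partial\varphi_0(z_0)=\{g_0\}.
\]

For finite $t\ne0$, differentiation and $\chi'=1-2r\chi$ give
\[
\partial_t\psi_t(y)=-2r\psi_t(y)-\ip{\nabla\psi_t(y)}{Ay}-d(t).
\]
The corresponding one-sided formulas hold at $t=0$. Suppose $\psi_t(y)=\varphi_0(y)=0$. If $t$ is finite, the left derivative in $t$ is nonnegative and the right one is nonpositive. So $-\ip{\nabla\psi_t(y)}{Ay}\in[\varepsilon,D_2]$. If $t=+\infty$, this quantity equals $r\gamma'\|y\|^2=D_2$. Therefore
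\begin{equation}\label{trans}
\varepsilon\le-\ip\xi{Ay}\le D_2\qquad\text{whenever }\varphi_0(y)=0\text{ and }\xi\in\partial\varphi_0(y).
\end{equation}

\emph{Step 2: smoothing.} Let $\tilde\varphi_j\to\varphi_0$ be standard mollifications, and put
\[
\varphi_j(y)=\tilde\varphi_j(y)-\tilde\varphi_j(z_0)+\ip{g_0-\nabla\tilde\varphi_j(z_0)}{y-z_0}.
\]
These functions are smooth and $\gamma'$-strongly convex, with $\varphi_j(z_0)=0$ and $\nabla\varphi_j(z_0)=g_0$. By Lemma \ref{cvx}(ii), they converge to $\varphi_0$ locally uniformly. Their zero sets lie in the fixed ball $\{q_0\le0\}$.

By compactness, \eqref{trans} and Lemma \ref{cvx}(ii), for large $j$ the function $\varphi=\varphi_j$ satisfies $\varphi(0)<0$ and
\begin{equation}\label{trans2}
0<-\ip{\nabla\varphi(y)}{Ay}<\frac{\gamma'D}\gamma\qquad\text{on }\Sigma=\{\varphi=0\}.
\end{equation}

\emph{Step 3: the function $f$.} Every nonzero orbit of $e^{tA}$ runs from infinity to $0$. By \eqref{trans2}, it meets $\Sigma$ exactly once, and transversally. Define
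\[
f(0)=0,\qquad f(e^{tA}y)=\frac D{2r}e^{-2rt}\quad(y\in\Sigma,\ t\in\R).
\]
Then $f$ is continuous, smooth away from $0$, and satisfies $\nabla f(e^{tA}y)=e^{tA}\nabla f(y)$. So its gradient tends to $0$ at the origin, and its Hessian is bounded on $\R^n\setminus\{0\}$. Thus $\nabla f$ is Lipschitz.

For $y\in\Sigma$ we have $\ip{\nabla f(y)}{Ay}=-D$, whence
\[
\nabla f(y)=\frac{D}{-\ip{\nabla\varphi(y)}{Ay}}\,\nabla\varphi(y).
\]
In particular $\nabla f(z_0)=g_0$, and so $\nabla f(z_t)=g_t$. If $y\in\Sigma$ and $f(p)\le f(y)$, then $\varphi(p)\le0$. Strong convexity gives $\ip{\nabla\varphi(y)}{y-p}\ge\frac{\gamma'}2\|y-p\|^2$. With \eqref{trans2}, this proves \eqref{sq} for $y\in\Sigma$. It extends to all $y\ne0$ by invariance under $e^{tA}$, and it is trivial for $y=0$.
\end{proof}

\begin{theorem}\label{lower}
Let $\alpha,\beta,\gamma>0$.
\begin{enumerate}
\item[\textup{(i)}] If $\alpha\beta<1$, then $\limsup_{n\to\infty}r_n\le\max\{0,\alpha+\gamma\beta-1/\beta\}$.
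\item[\textup{(ii)}] We have $\inf_nr_n>0$ if and only if $\alpha\beta+\gamma\beta^2>1$.
\item[\textup{(iii)}] If $\alpha\beta+\gamma\beta^2<1$, then $K^{-n}\le r_n\le Ce^{-n/C}$ for all $n$.
\end{enumerate}
These statements remain true if $\F_n$ is restricted to functions with Lipschitz gradient.
\end{theorem}

\begin{proof}
Part (ii) and the lower bound in (iii) follow from (i) and Theorem \ref{main}. So let $c>0$. Since $r_n\le b$, for (i) it suffices to treat a given $r$ with
\[
\max\{0,\beta\gamma-c\}<r<b,
\]
and to find, for all large $n$, a nonzero solution with $\|x(t)\|=e^{-rt}\|x(0)\|$.

Choose $\gamma'>\gamma$ with $\eta:=r+c-\beta\gamma'>0$. Let $\Omega$ be large. Take $\omega_1,\dots,\omega_k$ and $\Gamma$ from Lemma \ref{freq}, with
\[
T=1+\frac{2\log\Omega}{\min\{r,b-r\}}.
\]
For $n\ge2k$, write $\R^n=\mathbb C^k\times\R^{n-2k}$. Let $J$ multiply the $j$th complex coordinate by $i\omega_j$ and vanish on the second factor. With $A=-rI+J$, put
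\[
z_0=k^{-1/2}(1,\dots,1;0),\qquad x_0=b(bI+A)^{-1}z_0,\qquad\beta g_0=c(z_0-x_0)-Az_0.
\]
The curves $e^{tA}x_0$, $z_t$ and $g_t$ satisfy \eqref{FO}. It remains to check the hypotheses of Lemma \ref{interp}. The $\OO$-terms below refer to $\Omega\to\infty$.

By Lemma \ref{freq} and the choice of $T$,
\[
\|x_0\|^2=\frac1k\sum_j\frac{b^2}{(b-r)^2+\omega_j^2}
=\frac{b^2}{b-r}\int_0^\infty e^{-(b-r)t}\,\Gamma(t)\,dt=\OO(1/\Omega).
\]
Also $\|Az_0\|^2=r^2-\Gamma''(0)=\Omega^2+\OO(1)$, and $\|\beta g_0+Az_0\|=\OO(1)$. Hence both $D$ and
\[
D_1:=\|Az_0\|\,(\|g_0\|+2\gamma')
\]
equal $b\Omega^2+\OO(\Omega)$. So $0<D_1<\gamma'D/\gamma$ for large $\Omega$.

Let $t>0$ and write $\varrho=e^{-rt}$. Then $\|z_t-z_0\|\le\min\{2,\|Az_0\|(1-\varrho)/r\}$. Since $\varrho(1-\varrho)/r\le\chi(t)$ and $(1-\varrho)/r\le2\chi(t)$,
\[
q_t(z_0)\le(\varrho\|g_0\|+\gamma')\|z_t-z_0\|\le D_1\chi(t).
\]
This is the second condition in \eqref{ic}.

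For the first, use $\ip{z_0}{z_t}=\varrho\Gamma(t)$ and $\ip{Jz_0}{z_t}=-\varrho\Gamma'(t)$:
\begin{align*}
\beta q_0(z_t)&=\varrho\Gamma'-(r+c)(1-\varrho\Gamma)+\frac{\beta\gamma'}2(1+\varrho^2-2\varrho\Gamma)-c\ip{x_0}{z_t-z_0}\\
&\le\varrho\Gamma'-\eta(1-\varrho\Gamma)+c\|x_0\|\,\|z_t-z_0\|.
\end{align*}
For large $\Omega$, we bound this expression in three ranges.
\begin{itemize}
\item If $0<t\le1/\Omega$, then $\varrho\ge\frac12$, $\Gamma'(t)\le G'(t)+t/\Omega\le-\Omega^2t/2$ and $\|z_t-z_0\|\le2\Omega t$. The expression is at most $\Omega t\,(2c\|x_0\|-\Omega/4)<0$.
\item If $1/\Omega\le t\le T$, then $\Gamma\le e^{-1/2}+1/\Omega\le\frac23$ and $\Gamma'\le1/\Omega$. The expression is at most $1/\Omega-\eta/3+2c\|x_0\|<0$.
\item If $t\ge T$, then $\varrho\le\Omega^{-2}$ and $|\Gamma'|\le\|Az_0\|\le2\Omega$. The expression is at most $2/\Omega-\eta/3+2c\|x_0\|<0$. This bound passes to $t=+\infty$.
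\end{itemize}
Lemma \ref{interp} now proves (i).

In case (iii) we have $c>\beta\gamma$. Fix $\gamma'\in(\gamma,c/\beta)$. For $r\in(0,b/2]$, both $\eta$ and $b-r$ are bounded away from zero, so one value of $\Omega$ serves for all these $r$. Then $T\le C/r$, and the construction works whenever $n\ge C\log(C/r)$. This gives the upper bound for large $n$. The bound $r_n\le b$ covers the remaining $n$.
\end{proof}

\begin{remark}
The functions just constructed satisfy \eqref{Q} with $\kappa=\gamma/L$, where $L$ is the Lipschitz constant of $\nabla f$. So when $\alpha\beta+\gamma\beta^2\le1$, no positive exponent valid under \eqref{Q} can be independent of both $\kappa$ and $n$.
\end{remark}

Finally, we show that Theorem \ref{main} fails for $\beta=0$. As in the planar counterexamples of Bolte and Pauwels \cite{BP}, we prescribe the sublevel sets through their support functions.

\begin{theorem}\label{poly}
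Let $\alpha,\gamma>0$ and $\nu>3$. There is $f\in\F_2$, with minimizer $0$ and $f(0)=0$, and of class $C^\infty$ away from $0$, such that
\[
x(t)=t^{-\nu}e^{i\alpha^2t^2}\in\mathbb C=\R^2
\]
solves \eqref{HB} for all large $t$. Along this solution, $f(x(t))\sim\frac{4\alpha^5}{2\nu-3}\,t^{3-2\nu}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the required gradient.} Let $\lambda=\dot x/x=2i\alpha^2t-\nu/t$ and $g=-\ddot x-\alpha\dot x$. Then
\[
\frac gx=-\lambda^2-\dot\lambda-\alpha\lambda=4\alpha^4t^2\Big(1-\frac{i}{2\alpha t}+\OO(t^{-2})\Big).
\]
The bracket is a polynomial in $1/t$. Its argument is $-\vartheta$, where $\vartheta=\frac1{2\alpha t}+\OO(t^{-2})$ is analytic in $1/t$ for large $t$. Put $s=\alpha^2t^2-\vartheta$, $a_1=t^{-\nu}\cos\vartheta$ and $a_2=t^{-\nu}\sin\vartheta$. Then
\begin{equation}\label{frame}
g=|g|e^{is},\qquad x=(a_1+ia_2)e^{is},
\end{equation}
and
\[
a_1\sim t^{-\nu},\quad\dot a_1\sim-\nu t^{-\nu-1},\quad a_2\sim\frac{t^{-\nu-1}}{2\alpha},\quad\dot a_2=\OO(t^{-\nu-2}),\quad\dot s\sim2\alpha^2t.
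\]
Moreover $\ip g{\dot x}\sim-4\alpha^5t^{2-2\nu}$. Define
\[
F(t)=-\int_t^\infty\ip{g(\sigma)}{\dot x(\sigma)}\,d\sigma\sim\frac{4\alpha^5}{2\nu-3}\,t^{3-2\nu}.
\]

\emph{Step 2: the sublevel sets.} For $0<w<1$, let
\[
\Psi_w(\phi)=w\sum_{k\ge1}(1-w)^{k-1}\frac{\sin k\phi}k.
\]
Then $\Psi_w(0)=0$, $\Psi_w'(0)=1$, and
\[
|\Psi_w|\le1,\qquad-w\le\Psi_w'\le1,\qquad|\Psi_w''|\le1/w,\qquad|\partial_w\Psi_w|\le2/w.
\]
The lower bound on $\Psi_w'$ follows from
\[
\Psi_w'(\phi)=w\operatorname{Re}\frac{e^{i\phi}}{1-(1-w)e^{i\phi}}\ge-\frac{w}{2-w}.
\]
The other bounds follow by estimating the series term by term.

With $w=1/(\alpha t)$, set
\[
h(\phi,t)=a_1(t)+a_2(t)\,\Psi_w\big(\phi-s(t)\big).
\]
We have $a_2/w\sim\frac12t^{-\nu}$, $a_2\dot s\sim\alpha t^{-\nu}$ and $a_2\dot sw\sim t^{-\nu-1}$. Uniformly in $\phi$,
\[
-\partial_th=-\dot a_1+a_2\dot s\,\Psi_w'+\OO(t^{-\nu-2}).
\]
Hence there is $t_1$ such that, for $t\ge t_1$ and all $\phi$,
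\begin{equation}\label{hb}
0<h+\partial_\phi^2h\le2t^{-\nu},\qquad
t^{-\nu-1}\le-\partial_th\le2\alpha t^{-\nu},\qquad
4\gamma t^{-\nu}\le\frac{\dot F}{\partial_th}\le5\alpha^5t^{3-\nu}.
\end{equation}

We extend $h$ and $F$ to all $t\in\R$, leaving them unchanged for $t\ge t_2:=t_1+2$. Let $\zeta:\R\to[t_1,+\infty)$ be smooth and nondecreasing, with $\zeta(t)=t$ for $t\ge t_1+1$. Let $\ell$ be smooth and zero on $[t_2,+\infty)$, with $\dot\ell<0$ on $(-\infty,t_2)$ and $\ell(-\infty)=+\infty$. Replace $h$ by $h(\phi,\zeta(t))+\ell(t)$. Then $\partial_th<0$ and $h+\partial_\phi^2h>0$ everywhere.

Let $R(t)=\max_\phi(h+\partial_\phi^2h)$. By \eqref{hb}, $\dot F/\partial_th\ge2\gamma R$ on $[t_2,+\infty)$. We can therefore continue $F$ smoothly to the left of $t_2$, with $-\dot F$ so large that
\begin{equation}\label{steep}
\dot F(t)/\partial_th(\phi,t)\ge\gamma R(t)\qquad\text{for all }(\phi,t).
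\end{equation}

\emph{Step 3: the function $f$.} Let $S_t$ be the convex body with support function $h(\cdot,t)$. For $y\ne0$, the function $t\mapsto\max_\phi\big(\ip y{e^{i\phi}}-h(\phi,t)\big)$ increases continuously and strictly from $-\infty$ to $\|y\|$. So $y$ lies on exactly one curve $\partial S_t$.

The map $Y(\phi,t)=(h+i\partial_\phi h)e^{i\phi}$ is therefore a bijection from $(\R/2\pi\mathbb Z)\times\R$ onto $\R^2\setminus\{0\}$. It is a diffeomorphism, since
\[
\partial_\phi Y=i(h+\partial_\phi^2h)e^{i\phi}\ne0,\qquad\ip{\partial_tY}{e^{i\phi}}=\partial_th\ne0.
\]
Define $f(Y(\phi,t))=F(t)$ and $f(0)=0$. Then $f$ is continuous, $\{f\le F(t)\}=S_t$, and
\[
\nabla f(Y(\phi,t))=\frac{\dot F(t)}{\partial_th(\phi,t)}\,e^{i\phi}.
\]
By \eqref{hb} and $\nu>3$, the gradient tends to $0$ at the origin. So $f$ is of class $C^1$. Lemma \ref{supp} and \eqref{steep} give \eqref{sq}, and hence $f\in\F_2$.

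For $t\ge t_2$, \eqref{frame} shows that $x(t)=Y(s(t),t)$ and that $\nabla f(x(t))$ is a positive multiple of $g(t)$. Differentiating $f(x(t))=F(t)$ gives $\ip{\nabla f(x)}{\dot x}=\ip g{\dot x}\ne0$. The multiple is therefore $1$, and $x$ solves \eqref{HB}.
\end{proof}

\section{Conclusions}

On strongly quasiconvex functions of class $C^1$, system \eqref{S} has three regimes.
\begin{itemize}
\item For $\beta=0$, convergence can be polynomial, already in the plane.
\item For $\beta>0$ and $\alpha\beta+\gamma\beta^2\le1$, it is always exponential, but the worst-case exponent vanishes as the dimension grows.
\item For $\alpha\beta+\gamma\beta^2>1$, one exponent serves for all functions in all dimensions.
\end{itemize}

Some quantities remain undetermined. Above the threshold, we have computed $\inf_nr_n$ only in the cases of Proposition \ref{exact}. On the curve $\alpha\beta+\gamma\beta^2=1$, we know that $r_n\to0$ but not how fast. We have also not treated the perturbed system or the discrete algorithms of \cite{GSH}, where an analogue of Lemma \ref{delay} may be useful.

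\end{document}
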